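# A Smoothing Newton Method for Sparse Programs Governed by Symmetric Cone Generalized Equations: Quadratic Convergence under a Growth Condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study $\ell_1$-regularized programs constrained by a generalized equation over a symmetric cone, written in multiplier form. Cheng and Tang stated superlinear convergence of a smoothing Newton method under strict complementarity, two full rank conditions and a second-order sufficient condition. For data with locally Lipschitz second derivatives and an objective bounded below, we replace these four hypotheses by one. The larger of the objective gap and the constraint residual must locally dominate every multiple of the cubed distance to the solution set. Neither the solutions nor their multipliers need be isolated. We prove that an open dense part of the solution set is then locally a manifold, near which an explicit system of equations has a linear error bound. This leads to a smoothing Newton method with restarts that converges Q-quadratically whenever it has a cluster point in such a solution set. Its cluster points are M-stationary under the basic constraint qualification. The rate is asymptotic, and the system can be very large when the multiplier set is singular. With cubic growth alone, no deterministic method using boundedly many evaluations per iteration can guarantee a superlinear rate.

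**Keywords:** sparse program; symmetric cone; smoothing Newton method; nonisolated solutions; nonunique multipliers; quadratic convergence

**MSC:** 49M15; 65K05; 90C33

## 1. Introduction

An $\ell_1$ term is a standard way to obtain sparse solutions of models with equilibrium constraints. We consider the problem studied by Cheng and Tang [1]:

$$
(P)\qquad \min\ f(x,y)+\gamma\|x\|_1\quad\text{s.t.}\quad 0\in\phi(x,y)+\mathcal N_{\Gamma(x,y)}(y),
$$

where $x\in\mathbb R^n$, $y\in\mathbb R^m$, $\gamma\ge0$ and $\Gamma(x,y)=\{v\mid g(x,y,v)\in\mathcal K\}$. The set $\mathcal K$ is the cone of squares of a Euclidean Jordan algebra $\mathbb V$ of rank $r$, with unit $e$ and the trace inner product. We write $\mathcal N$ for the limiting normal cone, $\mathcal T$ for the tangent cone and $\mathcal J$ for Jacobians.

Put $w=(x,y)$ and

$$
f_0(w)=f(w)+\gamma\|x\|_1,\quad G(w)=g(x,y,y),\quad A(w)=\mathcal J_3g(x,y,y),\quad F(w,\xi)=\phi(w)+A(w)^T\xi .
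$$

Under Robinson's constraint qualification for $\Gamma$, and in particular when $A(w)$ has full row rank as in [1], Theorem 6.14 of [2] turns (P) into

$$
\min\ f_0(w)\quad\text{s.t.}\quad \Xi(w):=\{\xi\in\mathcal N_{\mathcal K}(G(w))\mid F(w,\xi)=0\}\ne\emptyset. \tag{1}
$$

We call $\Xi(w)$ the multiplier set and denote the feasible set of (1) by $\mathcal F$.

**Remark 1.** All results concern (1). Throughout, $f$ is bounded below and $f,\phi,A,G$ are of class $C^{2,1}$, that is, they have locally Lipschitz second derivatives. We use no relation between $A$ and $G$. The number of components of $\phi$ is arbitrary, and the block $y$ may be absent.

Wu, Zhang and Zhang [3] applied the smoothing Newton method of Qi, Sun and Zhou [4] to such problems over second-order cones. Cheng and Tang extended the approach to symmetric cones and sparse objectives. Their main result [1, Theorems 4 and 5] asserts superlinear convergence, for nonsingular Newton matrices, under four hypotheses:

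- $A$ has full row rank;
- $\mathcal J_w(F,G)$ has full row rank;
- strict complementarity holds;
- a second-order sufficient condition holds.

These force an isolated solution with a unique multiplier. The system in [1] also contains the terms $x_i/\sqrt{x_i^2+\epsilon^2}$, which are discontinuous at $x_i=\epsilon=0$. Its semismooth analysis therefore does not cover solutions with zero entries.

More is known for the nonnegative orthant. The Newton-type methods in [5–7] avoid strict complementarity, and assume a constraint qualification and a second-order condition. Guo, Lin and Ye [8] assume instead an error bound for a stationarity system, a hypothesis of a different kind from ours. For semidefinite programs without equilibrium constraints, [9,10] obtain quadratic rates under weakened regularity conditions by identifying the zero eigenvalues. For conic complementarity constraints, [11–13] analyze the stationarity of limits of smoothing and augmented Lagrangian methods.

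In this paper the four hypotheses are replaced by a growth condition in the variable $w$ alone (Definition 2). We prove the following.

1. If a solution set $S$ satisfies the growth condition, then near each point of an open dense subset of $S$ an explicit $C^{1,1}$ system has a linear error bound (Theorem 2). This subset contains every isolated point of $S$.
2. If Algorithm 1 has a cluster point in $S$, then its whole output sequence converges Q-quadratically. Every cluster point at which the basic constraint qualification holds is M-stationary (Theorem 4).
3. The growth condition cannot be relaxed to cubic growth (Theorem 5).

The system depends on a depth $\ell$, which must be large enough in statement 1 and in the rate of statement 2. The value $\ell=2^r-1$ always suffices. One may take $\ell=0$ if $A$ has full row rank on $S$. One may take $\ell=1$ if $\mathcal K$ is polyhedral or every point of $S$ has a strictly complementary multiplier. The size of the system is exponential in $\ell$, but only two derivatives of the data are used at any depth. To our knowledge, no quadratic rate was known for (1) under a growth condition alone.

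Several ideas come from earlier work. Thresholding eigenvalues follows [9,10]. Adjoining rank conditions on Jacobians is the deflation technique for singular polynomial and analytic systems [14–16]. For unconstrained $C^2$ functions, Rebjock and Boumal [17] showed that quadratic growth makes the minimizers a manifold. The use of second-order information to strengthen the stationarity of limits goes back to Fukushima and Pang [18] and Scholtes [19]. Our main step is to deflate once in all variables, where the data have limited smoothness, and repeatedly in the multiplier variable, where the problem is analytic.

Section 2 introduces the perturbed problem. Section 3 treats stationarity and growth. Section 4 contains the method and its convergence, and Section 5 gives two examples.

## 2. Perturbation Approach

Let $\Pi$ be the projection onto $\mathcal K$. For $p=(w,z)$ with $z\in\mathbb V$, define

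$$
H(p)=\big(F(w,z-\Pi z),\ G(w)-\Pi z\big).
$$

By Moreau's decomposition, $H(p)=0$ if and only if $z=G(w)+\xi$ with $\xi\in\Xi(w)$.

For $\mu>0$ let $\Phi_\mu(z)=\frac12\big(z+\sqrt{z^2+4\mu^2e}\big)$, and let $H_\mu$ be $H$ with $\Pi$ replaced by $\Phi_\mu$. The spectral decomposition gives $\|H_\mu-H\|=O(\mu)$ on bounded sets. It also shows that $z\mapsto(\Phi_\mu(z),\Phi_\mu(z)-z)$ maps $\mathbb V$ onto

$$
\mathcal C_\mu=\{(a,\mu^2a^{-1})\mid a\in\operatorname{int}\mathcal K\},
$$

with inverse $(a,b)\mapsto a-b$. This manifold approximates $\mathcal C=\{(a,b)\in\mathcal K\times\mathcal K\mid\langle a,b\rangle=0\}$.

For $\tau>0$, the perturbed problem is to minimize the coercive $C^2$ function

$$
\Theta_\tau(p)=f(w)+\gamma\sum_{i=1}^n\sqrt{x_i^2+\tau^2}+\frac1{2\tau}\|H_{\tau^2}(p)\|^2+\tau\|p\|^2 .
$$

We use a standard trust-region Newton procedure; see [20].

**Procedure TR$(\Theta,p,\delta,\tau)$.** Stop if $\|\nabla\Theta(p)\|\le\tau$ and $\nabla^2\Theta(p)\succeq-I$. Otherwise, let $d$ minimize the second-order Taylor model of $\Theta$ at $p$ over $\|d\|\le\delta$. If the actual decrease is at least half of the model decrease, replace $p$ by $p+d$. If not, halve $\delta$. Repeat.

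**Lemma 1.** *If $\Theta$ is coercive and $C^2$, then TR stops after finitely many iterations.*

**Proof.** The iterates stay in a compact level set, on which $\|\nabla^2\Theta\|\le L$. If the stopping test fails, the model decrease is at least $\min\{\tau\delta-L\delta^2/2,\ \delta^2/2\}$. This equals $\delta^2/2$ for small $\delta$, whereas the model error is uniformly $o(\delta^2)$. Hence $\delta$ is halved only finitely often. The model decrease is nondecreasing in $\delta$, so each accepted step lowers $\Theta$ by at least a fixed positive amount. $\square$

## 3. Optimality Conditions

### 3.1. First-Order Conditions

Given $p=(w,z)$, put $a=\Pi z$ and $b=\Pi z-z$. Consider the following conditions on $(\lambda,u,v)$, where $\lambda\ge0$:

$$
0\in\lambda\,\partial f_0(w)+\mathcal J_wF(w,-b)^Tu+\mathcal JG(w)^Tv,\qquad (v,A(w)u)\in\mathcal N_{\mathcal C}(a,b). \tag{2}
$$

**Definition 1.** The point $p$ is *M-stationary* if $H(p)=0$ and (2) has a solution with $\lambda=1$. The *basic constraint qualification* holds at $p$, feasible or not, if (2) with $\lambda=0$ implies $(u,v)=0$.

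Up to a linear change of variables, this is the stationarity concept of [1] for the unsmoothed objective. The qualification holds if $\mathcal J_w(F,G)$ has full row rank.

We use some standard facts from [21]. Let $Q_a$ denote the quadratic representation of $a$. It maps $\mathcal K$ into $\mathcal K$. For invertible elements, $(Q_ab)^{-1}=Q_{a^{-1}}b^{-1}$, and the derivative of inversion at $a$ is $-Q_a^{-1}$. If $a=\sum a_ie_i$ in a Jordan frame, then on the Peirce space $\mathbb V_{ij}$ the operator $Q_a$ acts as $a_ia_j$, and multiplication by $a$ acts as $(a_i+a_j)/2$. Finally, $a\circ b=0$ on $\mathcal C$.

**Lemma 2.** *Let $\mu_k\to0$, $(a^k,b^k)\in\mathcal C_{\mu_k}$, $(a^k,b^k)\to(\bar a,\bar b)$ and $(U^k,V^k)\to(\bar U,\bar V)$. Let $\rho_k\ge0$ satisfy $\rho_k\mu_k\to0$. Suppose that the derivatives at $(a^k,b^k)$ of every smooth curve in $\mathcal C_{\mu_k}$ satisfy*

$$
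\langle U^k,a'\rangle+\langle V^k,b'\rangle=0,\qquad \langle U^k,a''\rangle+\langle V^k,b''\rangle\ge-\rho_k\|(a',b')\|^2. \tag{3}
$$

*Then $-(\bar U,\bar V)\in\mathcal N_{\mathcal C}(\bar a,\bar b)$.*

**Proof.** We suppress the index $k$ and write $a=\sum a_ie_i$, $b=\sum b_ie_i$, with $a_ib_i=\mu^2$. Along a subsequence, the indices split into sets $I_+,I_0,I_-$ on which $a_i/\mu$ tends to $\infty$, to a positive number and to $0$, respectively. Put

$$
\tilde a=\sum_{I_+}a_ie_i,\qquad \tilde b=\sum_{I_-}b_ie_i,\qquad e_0=\sum_{I_0}e_i .
$$

Then $(\tilde a,\tilde b)\in\mathcal C$ and $(\tilde a,\tilde b)-(a,b)=O(\mu)$. We change $(U,V)$ by $o(1)$ so that its negative becomes a regular normal at $(\tilde a,\tilde b)$.

The equality in (3) gives $U_{ij}=\mu^2V_{ij}/(a_ia_j)$. With $W=U+V$, this reads

$$
(U_{ij},V_{ij})=\big((1-\sigma_{ij})W_{ij},\ \sigma_{ij}W_{ij}\big),\qquad \sigma_{ij}=\frac{a_i+a_j}{a_i+a_j+b_i+b_j}.
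$$

For $(i,j)\notin I_0\times I_0$, the denominator divided by $\mu$ tends to $\infty$. Hence the ratio $\tilde\sigma_{ij}$ formed from $(\tilde a,\tilde b)$ differs from $\sigma_{ij}$ by $o(1)$. On these blocks, define $(\tilde U_{ij},\tilde V_{ij})$ by the same formula with $\tilde\sigma_{ij}$.

The remaining blocks form the subalgebra $\mathbb V_0=Q_{e_0}\mathbb V$. For a primitive idempotent $\hat e\in\mathbb V_0$, the curve

$$
a(t)=Q_{a^{1/2}}(e+t\hat e),\qquad b(t)=Q_{b^{1/2}}\Big(e-\frac t{1+t}\hat e\Big)
$$

lies in $\mathcal C_\mu$. At $t=0$ it has $(a',b')=O(\mu)$, $a''=0$ and $b''=2Q_{b^{1/2}}\hat e$. By (3), $\langle Q_{b^{1/2}}Q_{e_0}V,\hat e\rangle\ge-C\rho\mu^2$ for every such $\hat e$. Thus $Q_{b^{1/2}}Q_{e_0}V+C\rho\mu^2e_0\in\mathcal K$. Applying $Q_{b^{-1/2}}$ gives

$$
Q_{e_0}V+C\rho\mu^2\sum_{I_0}b_i^{-1}e_i\in\mathcal K .
$$

Take this element as $Q_{e_0}\tilde V$. The correction is $O(\rho\mu)=o(1)$. Define $Q_{e_0}\tilde U\in\mathcal K$ symmetrically.

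Now let $(a',b')\in\mathcal T_{\mathcal C}(\tilde a,\tilde b)$. Linearizing $a\circ b=0$ gives $(1-\tilde\sigma_{ij})a'_{ij}+\tilde\sigma_{ij}b'_{ij}=0$ outside $I_0\times I_0$. Since $Q_{e_0}\tilde a=Q_{e_0}\tilde b=0$, we also have $Q_{e_0}a',Q_{e_0}b'\in\mathcal K$. Therefore $\langle\tilde U,a'\rangle+\langle\tilde V,b'\rangle\ge0$. So $-(\tilde U,\tilde V)$ is a regular normal, and the claim follows as $k\to\infty$. $\square$

For semidefinite cones, the regular normals used here are those computed in [22].

**Theorem 1.** *Suppose that $\tau_k\to0$, $p^k\to p$, $\nabla\Theta_{\tau_k}(p^k)\to0$ and $\nabla^2\Theta_{\tau_k}(p^k)\succeq-3I$. Then (2) has a nonzero solution with $\lambda H(p)=0$. If the basic constraint qualification holds at $p$, then $p$ is M-stationary.*

**Proof.** Put $\mu_k=\tau_k^2$, $(u^k,v^k)=H_{\mu_k}(p^k)/\tau_k$ and $\lambda_k=\|(1,u^k,v^k)\|^{-1}$. Along a subsequence, $\lambda_k(1,u^k,v^k)\to(\lambda,u,v)\ne0$. Since $\lambda_kH_{\mu_k}(p^k)=O(\tau_k)$, we have $\lambda H(p)=0$. The limit of $\lambda_k\nabla_w\Theta_{\tau_k}(p^k)$ gives the first relation in (2), because cluster points of $x_i^k/\sqrt{(x_i^k)^2+\tau_k^2}$ are subgradients of $|\cdot|$ at $x_i$.

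On $\mathcal C_{\mu_k}$, the function $\Theta_{\tau_k}(w^k,a-b)$ agrees up to a constant with the quadratic function

$$
\Psi_k(a,b)=\frac{\|F(w^k,-b)\|^2+\|G(w^k)-a\|^2}{2\tau_k}+\tau_k\|a-b\|^2,
$$

whose Hessian is $O(1/\tau_k)$. Let $(a^k,b^k)\in\mathcal C_{\mu_k}$ correspond to $z^k$, and put $\zeta^k=\nabla_z\Theta_{\tau_k}(p^k)$. Then

$$
(U^k,V^k):=\lambda_k\big(\nabla\Psi_k(a^k,b^k)-(\zeta^k,-\zeta^k)\big)\to-(v,A(w)u).
$$

Differentiate $\Theta_{\tau_k}(w^k,a-b)-\langle\zeta^k,a-b\rangle$ along a curve in $\mathcal C_{\mu_k}$ through $(a^k,b^k)$. The first derivative is zero and the second is at least $-3\|a'-b'\|^2$. Expressing both derivatives through $\Psi_k$ gives (3) with $\rho_k=C/\tau_k$. As $\rho_k\mu_k\to0$, Lemma 2 gives the second relation in (2). The qualification forces $\lambda>0$. $\square$

### 3.2. The Growth Condition

For $w\in\mathcal F$, let $\xi(w)$ be the element of least norm in the closed convex set $\Xi(w)$, and put

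$$
\pi(w)=\big(w,\ G(w)+\xi(w)\big).
$$

**Definition 2.** Let $S\subset\mathcal F$ be a nonempty, locally closed set on which $f_0$ has a constant value $f^*$. We call $S$ a *growth set* if, for every $\bar w\in S$ and every $c>0$, there is a neighborhood of $\pi(\bar w)$ on which

$$
\Delta(p):=\max\{f_0(w)-f^*,\ \|H(p)\|\}\ \ge\ c\operatorname{dist}(w,S)^3. \tag{4}
$$

**Proposition 1.** *The requirement at $\bar w$ in Definition 2 holds in each of the following cases.*

*(i) For some $c>0$, $\Delta(p)\ge c\operatorname{dist}(w,S)^2$ near $\pi(\bar w)$.*

*(ii) For some $c,\kappa>0$, we have $f_0(w)\ge f^*+c\operatorname{dist}(w,S)^2$ for $w\in\mathcal F$ near $\bar w$, and $\operatorname{dist}(w,\mathcal F)\le\kappa\|H(p)\|$ near $\pi(\bar w)$.*

**Proof.** Case (i) holds because $\operatorname{dist}(w,S)\to0$ as $w\to\bar w$. In case (ii), choose $w'\in\mathcal F$ with $\|w'-w\|\le2\kappa\|H(p)\|$. Since $f_0$ is locally Lipschitz, $c\operatorname{dist}(w',S)^2\le f_0(w')-f^*\le C\Delta(p)$. Hence $\operatorname{dist}(w,S)^2\le C'\Delta(p)$ near $\pi(\bar w)$, which is case (i). $\square$

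**Remark 2.** The setting of [1] falls under case (ii) with $S=\{\bar w\}$. The first inequality is the second-order growth that [1, Theorem 3] derives from the sufficient condition. The second follows from full row rank of $\mathcal J_w(F,G)$, by the implicit function theorem with $z$ as a parameter. Case (i) covers the essential local minimizers of second order, for which sufficient conditions without constraint qualifications are given in [23].

Condition (4) gives no control of $z$. For that we use the geometry of $\mathcal K$.

**Lemma 3.** *Let $\bar w\in\mathcal F$, $\bar G=G(\bar w)$ and $Z=\bar G+\Xi(\bar w)$. For $z$ in any bounded set,*

$$
\operatorname{dist}\big(z-\Pi z,\ \mathcal N_{\mathcal K}(\bar G)\big)\le C\|\bar G-\Pi z\|, \tag{5}
$$

$$
\operatorname{dist}(z,Z)\le C\|H(\bar w,z)\|^{1/s}, \tag{6}
$$

*with $s=2^{r-1}$. One may take $s=1$ if $\mathcal K$ is polyhedral, or if $\bar G-\xi\in\operatorname{int}\mathcal K$ for some $\xi\in\Xi(\bar w)$.*

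**Proof.** Let $b=\Pi z-z\in\mathcal K$, and let $e_0$ be the spectral idempotent of $\bar G$ for the eigenvalue zero. Since $\bar G\circ b=(\bar G-\Pi z)\circ b$, the Peirce decomposition gives $\|b-Q_{e_0}b\|\le C\|\bar G-\Pi z\|$. Also $-Q_{e_0}b\in\mathcal N_{\mathcal K}(\bar G)$. This proves (5).

We have $-\Xi(\bar w)=\mathcal K\cap L$, where $L=\{b'\mid F(\bar w,-b')=0,\ \langle\bar G,b'\rangle=0\}$. Since $\langle\bar G,b\rangle=\langle\bar G-\Pi z,b\rangle$, it follows that $\operatorname{dist}(b,L)\le C\|H(\bar w,z)\|$.

Lourenço's extension [24] of Sturm's theorem [25] states the following. If an affine space $L$ meets a symmetric cone $\mathcal K$ of rank $r$, then

$$
\operatorname{dist}(b,\mathcal K\cap L)\le C\operatorname{dist}(b,L)^{2^{1-r}}
$$

on each bounded subset of $\mathcal K$. Now (6) follows from $\operatorname{dist}(z,Z)\le\|\bar G-\Pi z\|+\operatorname{dist}(b,\mathcal K\cap L)$.

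For polyhedral $\mathcal K$, Hoffman's bound gives $s=1$. In the last case, the affine space $\{\xi\mid F(\bar w,\xi)=0\}$ meets the relative interior of $\mathcal N_{\mathcal K}(\bar G)$. On bounded sets, the distance to their intersection is then at most a multiple of the sum of the two distances [26]. Together with (5), this gives $s=1$. $\square$

## 4. Smoothing Newton Method

### 4.1. The System of Equations

Fix an orthonormal basis of $\mathbb V$ and a threshold $\theta>0$. For $z=\sum\lambda_ie_i$, let

$$
z^+=\sum_{\lambda_i>\theta}\lambda_ie_i,\qquad z^-=\sum_{\lambda_i<-\theta}\lambda_ie_i,\qquad z^\circ=z-z^+-z^- .
$$

Let $x^\circ$ retain the entries of $x$ with $|x_i|\le\theta$ and be zero elsewhere. For a matrix with singular value decomposition $M=\sum\sigma_iu_iv_i^T$, put $T(M)=\sum_{\sigma_i\le\theta}\sigma_iu_iv_i^T$.

Let $\tilde f(p)=f(w)+\gamma\|x-x^\circ\|_1$ and $\nu(z)=\frac12\|z\|^2$. For a depth $\ell\ge0$, and reading matrices as lists of their entries, define

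$$
\begin{aligned}
h_0&=\big(F(w,z^-),\ G(w)-z^+,\ z^\circ,\ x^\circ\big),\\
h_{j+1}&=\big(h_j,\ T(\mathcal J_zh_j),\ T(\mathcal J_z(\nu,h_j))\big),\qquad 0\le j<\ell,\\
E&=\big(h_\ell,\ T(\mathcal Jh_0),\ T(\mathcal J(\tilde f,h_0))\big).
\end{aligned} \tag{7}
$$

List the objects to which the threshold is applied as $M_1,\dots,M_L$, in order of construction. They are $x$, $z$ and the Jacobians in (7). The *magnitudes* of an object are its absolute entries, absolute eigenvalues or singular values, respectively. The domain of $E$ is the open set on which no magnitude equals $\theta$.

Each thresholding operation is analytic where no magnitude equals $\theta$. For $z$, this follows from Cauchy's formula applied to $(\zeta e-z)^{-1}$. For $T$, note that $T(M)$ is $M$ times a spectral projector of $M^TM$. The recursion differentiates only in $z$, so each $h_j$ is an analytic function of $(x,\phi(w),A(w),G(w),z)$. Consequently $h_j\in C^{2,1}$ and $E\in C^{1,1}$, and $\mathcal JE$ involves only two derivatives of the data.

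Since $\Pi z=z^++\Pi z^\circ$ and $f_0=\tilde f+\gamma\|x^\circ\|_1$, on bounded sets we have

$$
\|H\|\le C\|h_0\|,\qquad \Delta\le C\max\{\tilde f-f^*,\ \|h_0\|\}. \tag{8}
$$

We call $\theta$ *exact at $p$* if every magnitude at $p$ is either zero or larger than $\theta$. Suppose this holds for $M_1,\dots,M_{j-1}$. Then decreasing $\theta$ does not change the germ of $M_j$ at $p$. By induction, all sufficiently small thresholds are exact at $p$, and all exact thresholds give the same germs. If $H(p)=0$ and $\theta$ is exact at $p$, then $E(p)=0$.

We call $\ell$ *admissible for $S$* if $\mathcal J_zh_\ell(\pi(w))$, formed with an exact threshold, is injective for every $w\in S$. Lemma 5 below shows that $\ell=2^r-1$ is always admissible.

### 4.2. The Algorithm

We apply to $E$ the regularized Gauss–Newton step of Yamashita and Fukushima [27]:

$$
d(q)=-\big(\mathcal JE(q)^T\mathcal JE(q)+\|E(q)\|^2I\big)^{-1}\mathcal JE(q)^TE(q), \tag{9}
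$$

with $d(q)=0$ if $E(q)=0$. Starting points have the form $\pi_\eta(w)=(w,G(w)+\xi_\eta(w))$, where $\eta>0$ and

$$
\xi_\eta(w)=\operatorname*{argmin}_{\xi\in-\mathcal K}\ \|F(w,\xi)\|^2+\langle G(w),\xi\rangle^2+\eta\|\xi\|^2 .
$$

By strong convexity, $\pi_\eta$ is continuous. For $w\in\mathcal F$, comparison with $\xi(w)$ shows that $\|\xi_\eta(w)\|\le\|\xi(w)\|$ and that the first two terms are $O(\eta)$. Hence

$$
\pi_\eta(w)\to\pi(w)\quad\text{as }\eta\to0. \tag{10}
$$

---

**Algorithm 1.**

**Step 0.** Choose $p^0$, a depth $\ell$, and a countable set $\Omega\ni0$ that is dense in a ball around the origin of the $w$-space. Enumerate as $(\theta_j,\eta_j,\omega_j)$, $j\ge1$, all triples with $\theta,\eta\in\{2^{-1},2^{-2},\dots\}$ and $\omega\in\Omega$. Set $k=1$.

**Step 1.** Obtain $p^k=(w^k,z^k)$ from TR$(\Theta_{2^{-k}},p^{k-1},1,2^{-k})$.

**Step 2.** For $j=1,\dots,k$ in turn, perform a *run* with threshold $\theta_j$ from $q^0=\pi_{\eta_j}(w^k+\omega_j)$. A run repeats (a) and (b) for $i=0,1,\dots$ until it is abandoned.

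(a) Abandon the run if $q^i$ is outside the domain of $E$, or if $\|H(q^i)\|>k2^{-i}$. Set $d^i=d(q^i)$ and $q^{i+1}=q^i+d^i$. For $i\ge1$, abandon the run unless

$$
\|d^i\|\le\min\big\{\tfrac12\|d^{i-1}\|,\ k\|d^{i-1}\|^2\big\}. \tag{11}
$$

(b) If $i\ge k$ and no check of this run is in progress, start *check $i$*, namely
$$\mathrm{TR}\big(\Theta_{2^{-i}}+\|\cdot-q^i\|^2,\ q^i,\ 1/i,\ 2^{-i}\big).$$
If a check $i'$ is in progress, perform one of its iterations. Abandon the run if its iterate is farther than $1/i'$ from $q^{i'}$.

**Step 3.** When all $k$ runs have been abandoned, increase $k$ by one and go to Step 1.

---

The *output sequence* is $\{p^k\}$ if every run is abandoned. Otherwise it is the sequence $\{q^i\}$ of the run that is never abandoned.

The checks do not alter $q^i$. They ensure that an infinite run has a limit satisfying (2). One iteration of a run solves one linear system and at most one trust-region subproblem, both in the dimension of $p$. For $\ell\le1$, the number of components of $E$ is quadratic in the problem dimensions.

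### 4.3. Regularity of the System

The next lemma shows that each use of $T$ gains one order of vanishing along curves. Curves are $C^1$ on an interval $[0,\varepsilon)$.

**Lemma 4.** *Let $R$ be $C^{1,1}$ near $\bar q$, with $R(\bar q)=0$, and let all nonzero singular values of $\mathcal JR(\bar q)$ exceed $\theta$. Suppose that $k\ge2$ and that a curve with $q(0)=\bar q$ satisfies*

$$
R(q(t))=O(t^k),\qquad T\big(\mathcal JR(q(t))\big)=O(t^k).
$$

*Then some curve $\tilde q$ with the same initial point and velocity satisfies $R(\tilde q(t))=O(t^{k+1})$.*

**Proof.** Let $\varrho=\operatorname{rank}\mathcal JR(\bar q)$. If $\varrho=0$, then $\mathcal JR=T(\mathcal JR)$ near $\bar q$, and integration along $q$ proves the claim.

Otherwise, let $\hat R$ consist of $\varrho$ components of $R$ with independent gradients at $\bar q$, and let $Y$ be a right inverse of $\mathcal J\hat R(\bar q)$. The implicit function theorem gives a $C^1$ map $u$ with $\hat R(q+Yu(q))=0$ and $\|u(q)\|\le C\|\hat R(q)\|$. Put $\tilde q(t)=q(t)+Yu(q(t))$. Then $\tilde q(t)-q(t)=O(t^k)$. So the initial point and velocity are unchanged, and $T(\mathcal JR(\tilde q(t)))=O(t^k)$.

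It follows that $\mathcal JR(\tilde q(t))=B(t)+O(t^k)$, where $B(t)$ has rank $\varrho$ and tends to $\mathcal JR(\bar q)$. Let $\hat B(t)$ consist of the rows belonging to $\hat R$. These rows are uniformly independent, so $B(t)=\Lambda(t)\hat B(t)$ with $\Lambda(t)$ bounded.

Differentiating $\hat R(\tilde q(t))=0$ gives $\hat B(t)\tilde q'(t)=O(t^k)$. Hence $\frac d{dt}R(\tilde q(t))=O(t^k)$, and integration finishes the proof. $\square$

**Lemma 5.** *Let $S\subset\mathcal F$. If (6) holds with an exponent $s\ge1$ at every point of $S$, then each $\ell\ge2s-1$ is admissible. In particular, $\ell=2^r-1$ is always admissible. If $A$ has full row rank on $S$, then every $\ell\ge0$ is admissible.*

**Proof.** Fix $\bar w\in S$, write $\pi(\bar w)=(\bar w,\bar z)$, and regard each $h_j$ as a function of $z$ alone. Suppose that $\mathcal J_zh_\ell(\bar z)d=0$. We may assume that $\langle\bar z,d\rangle\le0$. Put

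$$
R_j=h_j\ \text{ if }\langle\bar z,d\rangle<0,\qquad R_j=(\nu-\nu(\bar z),h_j)\ \text{ if }\langle\bar z,d\rangle=0 .
$$

Then $R_\ell(\bar z+td)=O(t^2)$. The components of $R_{j+1}$ include those of $R_j$ and of $T(\mathcal JR_j)$. Applying Lemma 4 a total of $\ell$ times gives a curve $z(t)=\bar z+td+o(t)$ with $R_0(z(t))=O(t^{\ell+2})$. In both cases, using (8),

$$
\nu(z(t))-\nu(\bar z)\le Ct^{\ell+2},\qquad \|H(\bar w,z(t))\|\le Ct^{\ell+2}.
$$

Let $\hat z(t)$ be the projection of $z(t)$ onto the set $Z$ of Lemma 3. Since $(\ell+2)/s>2$, inequality (6) gives $\hat z(t)-z(t)=o(t^2)$. Because $G(\bar w)\perp\Xi(\bar w)$, the point $\bar z$ minimizes $\nu$ over the convex set $Z$. Therefore

$$
\tfrac12\|\hat z(t)-\bar z\|^2\le\nu(\hat z(t))-\nu(\bar z)\le o(t^2).
$$

Thus $z(t)-\bar z=o(t)$, and $d=0$.

If $A(\bar w)^T$ is injective, then $\mathcal J_zh_0(\bar z)d=0$ forces the derivatives of $z^-$, $z^+$ and $z^\circ$ in the direction $d$ to vanish. Their sum is $d$. $\square$

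**Lemma 6.** *Let $S$ be a growth set, let $\bar w\in S$, and let $\theta$ be exact at $\bar p=\pi(\bar w)$. If $d=(d_w,d_z)\in\ker\mathcal JE(\bar p)$, then $d_w\in\mathcal T_S(\bar w)$.*

**Proof.** First suppose that $\mathcal J\tilde f(\bar p)d\le0$. Put $R=h_0$ if this inequality is strict, and $R=(\tilde f-f^*,h_0)$ otherwise. Since $E(\bar p+td)=O(t^2)$, both $R$ and $T(\mathcal JR)$ are $O(t^2)$ along this line.

Lemma 4 gives a curve $q(t)=(w(t),z(t))=\bar p+td+o(t)$ with $R(q(t))=O(t^3)$. By (8), $\Delta(q(t))=O(t^3)$. As (4) holds for every $c$, we obtain $\operatorname{dist}(w(t),S)=o(t)$. Hence $d_w\in\mathcal T_S(\bar w)$.

The same estimate gives $f_0(w(t))=f^*+o(t)$. Since $x^\circ=O(t^3)$ along the curve, it follows that $\mathcal J\tilde f(\bar p)d=0$. So the linear form $\mathcal J\tilde f(\bar p)$ takes no negative value on $\ker\mathcal JE(\bar p)$. It therefore vanishes there, and the argument covers every $d$ in the kernel. $\square$

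Let $S_{\rm reg}$ be the set of points of $S$ that have a neighborhood $O$ in $S$ and a threshold $\theta$ with these properties:

- $\pi$ is continuous on $O$;
- $\theta$ is exact at every point of $\pi(O)$;
- $\mathcal JE$ has constant rank on $\pi(O)$.

Every smaller threshold then has the same properties.

**Lemma 7.** *For any $S\subset\mathcal F$ and any $\ell$, the set $S_{\rm reg}$ is open and dense in $S$. In particular, it contains every isolated point of $S$.*

**Proof.** Openness is clear. The least-norm multiplier is a semialgebraic function of the triple $(\phi,A,G)$. By cell decomposition [28, Chapter 3], its domain is a finite union of locally closed sets on each of which it is continuous. The preimages of these sets cover $S$ and are locally closed in $S$, so their boundaries are nowhere dense in $S$. Hence $\pi$ is continuous on an open dense subset of $S$.

Let $O$ be a nonempty open subset of $S$ on which $\pi$ is continuous. For $w\in O$, use a threshold that is exact at $\pi(w)$. Let $\varrho_j(w)$ count the nonzero magnitudes of $M_j$ at $\pi(w)$, and let $\varrho_{L+1}(w)=\operatorname{rank}\mathcal JE(\pi(w))$. Choose $\bar w\in O$ that maximizes $(\varrho_1,\dots,\varrho_{L+1})$ lexicographically, and fix $\theta$ exact at $\pi(\bar w)$.

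Let $w\in O$ be close to $\bar w$. By continuity, each $M_j$, formed with this $\theta$, has exactly $\varrho_j(\bar w)$ magnitudes above $\theta$ at $\pi(w)$. We show by induction on $j$ that its other magnitudes vanish.

Suppose this is true for all indices below $j$. Then $\varrho_i(w)=\varrho_i(\bar w)$ for $i<j$, so maximality gives $\varrho_j(w)\le\varrho_j(\bar w)$. Moreover, $M_j$ at $\pi(w)$ is unchanged when $\theta$ decreases, so it has exactly $\varrho_j(w)$ nonzero magnitudes. This proves the induction step.

Thus $\theta$ is exact at $\pi(w)$. Maximality and lower semicontinuity of the rank give $\varrho_{L+1}(w)=\varrho_{L+1}(\bar w)$. Hence $\bar w\in S_{\rm reg}\cap O$. $\square$

The next theorem takes the place of BD-regularity in [1].

**Theorem 2.** *Let $S$ be a growth set, let $\ell$ be admissible, and put $\Sigma=\pi(S)$. Let $\bar w\in S_{\rm reg}$ and $\bar p=\pi(\bar w)$. Then $S$ and $\Sigma$ are $C^1$ manifolds near $\bar w$ and $\bar p$, respectively. For every sufficiently small $\theta$, there is a neighborhood of $\bar p$ on which $\Sigma=\{E=0\}$ and*

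$$
\operatorname{dist}(p,\Sigma)\le C\|E(p)\|. \tag{12}
$$

*If $\bar w$ is isolated in $S$, then $\mathcal JE(\bar p)$ has full column rank.*

**Proof.** Take $\theta$ as in the definition of $S_{\rm reg}$. Let $\hat E$ be a maximal family of components of $E$ with independent gradients at $\bar p$. Its zero set near $\bar p$ is a $C^1$ manifold $\mathcal M$. For $w\in S$ near $\bar w$ we have $E(\pi(w))=0$, so $\pi(w)\in\mathcal M$. Constancy of the rank gives

$$
\mathcal T_{\mathcal M}(\pi(w))=\ker\mathcal JE(\pi(w)).
$$

By admissibility, the projection $(w,z)\mapsto w$ is injective on $\mathcal T_{\mathcal M}(\bar p)$. After shrinking $\mathcal M$, this projection is a diffeomorphism onto a $C^1$ manifold $\mathcal M'$. Near $\bar w$ we have $S\subset\mathcal M'$. Lemma 6 then gives $\mathcal T_S(w)=\mathcal T_{\mathcal M'}(w)$ at every $w\in S$ near $\bar w$.

In a chart of $\mathcal M'$ centered at $\bar w$, the set $S$ is closed near the origin, and its tangent cone at each nearby point of $S$ is the whole space. Let $u$ be close to the origin, and let $\hat u$ be a nearest point of $S$ in the chart. Then $\langle u-\hat u,d\rangle\le0$ for every tangent vector $d$ at $\hat u$. Taking $d=u-\hat u$ gives $u\in S$.

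Hence $S=\mathcal M'$ near $\bar w$, and therefore $\Sigma=\mathcal M$ near $\bar p$. The local inclusions $\Sigma\subset\{E=0\}\subset\mathcal M$ are thus equalities. Since $\mathcal J\hat E(\bar p)$ has full row rank, $\operatorname{dist}(p,\mathcal M)\le C\|\hat E(p)\|$, which proves (12). If $\bar w$ is isolated, then $\dim\mathcal M=0$ and the kernel is trivial. $\square$

**Remark 3.** The manifold conclusion can fail outside $S_{\rm reg}$. Take $n=2$, $m=1$, $\gamma=0$, $f=y^2$, $\phi=x_1x_2$, $g(x,y,v)=v+1$ and $\mathcal K=\mathbb R_+$. The set $S=\{x_1x_2=0,\ y=0\}$ satisfies Proposition 1(i), and it consists of two crossing lines.

### 4.4. Convergence

We first note a consequence of (11). If it holds for all $i\ge1$, then $q^i$ has a limit $q^*$, and $\|q^{i+1}-q^*\|\le2\|d^{i+1}\|\le2k\|d^i\|^2$. Hence $\|d^i\|\le2\|q^i-q^*\|$ for large $i$, and

$$
\|q^{i+1}-q^*\|\le8k\|q^i-q^*\|^2. \tag{13}
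$$

**Theorem 3.** *In the setting of Theorem 2, fix a sufficiently small $\theta$. There are an open neighborhood $\mathcal U$ of $\bar p$ and an integer $k_0$ with the following property. For $k\ge k_0$, a run with threshold $\theta$ that starts in $\mathcal U$ is never abandoned and converges Q-quadratically to a point of $\Sigma$.*

**Proof.** *The tests in (a).* We follow the argument of [27]. For $q$ near $\bar p$, let $\hat q$ be a nearest point of $\Sigma$ and put $\varepsilon=\|q-\hat q\|$. By (12) and Lipschitz continuity, $\|E(q)\|$ lies between two positive multiples of $\varepsilon$. The step (9) minimizes

$$
\|E(q)+\mathcal JE(q)d\|^2+\|E(q)\|^2\|d\|^2,
$$

and the value at $d=\hat q-q$ is $O(\varepsilon^4)$. Hence $\|d(q)\|\le C\varepsilon$ and $\|E(q+d(q))\|\le C\varepsilon^2$.

For $\varepsilon_i=\operatorname{dist}(q^i,\Sigma)$, we obtain $\|d^i\|\le C\varepsilon_i$ and $\varepsilon_{i+1}\le C\varepsilon_i^2$. Choose $\rho>0$ so small that these estimates, and (4) with $c=1$, hold on the ball $B(\bar p,2\rho)$. If $\mathcal U$ is small, induction gives

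$$
q^i\in B(\bar p,\rho),\qquad \varepsilon_{i+1}\le\varepsilon_i/2,\qquad \varepsilon_i\le2^{-i}.
$$

From $\varepsilon_i\le\|d^i\|+\varepsilon_{i+1}$ we get $\varepsilon_i\le2\|d^i\|$, and so $\|d^{i+1}\|\le C'\|d^i\|^2$. Also $\|H(q^i)\|\le C'2^{-i}$. All tests in (a) therefore pass when $\mathcal U$ is small and $k\ge C'$. The limit lies in $\Sigma$, and (13) gives the rate.

*The test in (b).* Consider check $i$ and put $\tau=2^{-i}$. Since $\varepsilon_i\le\tau$, we have $\Theta_\tau(q^i)\le f^*+C\tau$. As TR is a descent method, every iterate $p=(w,z)$ of the check satisfies

$$
f_0(w)+\frac1{2\tau}\|H_{\tau^2}(p)\|^2+\|p-q^i\|^2\le f^*+C\tau. \tag{14}
$$

Suppose that $p\in B(\bar p,2\rho)$. Then (14) gives $\Delta(p)\le C\tau^{1/2}$, and (4) gives $\operatorname{dist}(w,S)\le C\tau^{1/6}$. Thus $f_0(w)\ge f^*-C\tau^{1/6}$. Substituting this into (14) yields $\|p-q^i\|\le C''2^{-i/12}$, with $C''$ independent of $i$ and of the run.

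Choose $k_0\ge C'$ such that $2/i<\rho$ and $C''2^{-i/12}\le1/i$ for all $i\ge k_0$. Steps of the check have length at most $1/i$. So if one iterate is within $1/i$ of $q^i$, the next lies in $B(\bar p,2\rho)$, and is therefore again within $1/i$ of $q^i$. By induction the test never fails. $\square$

We can now prove the main result.

**Theorem 4.** *Under the assumptions of Remark 1, Algorithm 1 is well defined for every starting point, and the following statements hold.*

*(i) At every cluster point $p^*$ of the output sequence, (2) has a nonzero solution. If the basic constraint qualification holds at $p^*$, then $p^*$ is feasible and M-stationary.*

*(ii) Let $S$ be a growth set and let $\ell$ be admissible, for instance $\ell=2^r-1$. Suppose that the $w$-components of the output sequence have a cluster point $w^*\in S$. Then the output sequence is a single infinite run. It converges to a point $p^*=(w^*,z^*)$ with $H(p^*)=0$, and*

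$$
\|q^{i+1}-p^*\|=O\big(\|q^i-p^*\|^2\big).
$$

*If $w^*\in S_{\rm reg}$, in particular if $w^*$ is isolated in $S$, then (ii) also holds with $\Omega=\{0\}$.*

**Proof.** Step 1 is finite by Lemma 1, and the matrix in (9) is positive definite when $E(q)\ne0$.

(i) If every run is abandoned, Theorem 1 applies to any convergent subsequence of $\{p^k\}$. Otherwise the infinite run converges, by (11), to a point $p^*$. Each check is finite, so infinitely many checks are completed. The final point $\hat p^i$ of check $i$ satisfies

$$
\|\hat p^i-q^i\|\le1/i,\qquad \|\nabla\Theta_{2^{-i}}(\hat p^i)\|\le2^{-i}+2/i,\qquad \nabla^2\Theta_{2^{-i}}(\hat p^i)\succeq-3I .
$$

Thus $\hat p^i\to p^*$, and Theorem 1 applies again.

(ii) Suppose that every run is abandoned. Then $w^k\to w^*$ along a subsequence. By Lemma 7, there is $\bar w\in S_{\rm reg}$ with $\bar w-w^*$ in the closure of $\Omega$. If $w^*\in S_{\rm reg}$, take $\bar w=w^*$.

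Choose a small threshold $\theta\in\{2^{-1},2^{-2},\dots\}$, and take $\mathcal U$ and $k_0$ from Theorem 3. By (10), some $\eta$ in the same set satisfies $\pi_\eta(\bar w)\in\mathcal U$. By continuity of $\pi_\eta$, some $\omega\in\Omega$ satisfies $\pi_\eta(w^*+\omega)\in\mathcal U$.

For large $k$ in the subsequence, Step 2 tries the triple $(\theta,\eta,\omega)$, and $\pi_\eta(w^k+\omega)\in\mathcal U$. By Theorem 3 this run is never abandoned, which is a contradiction.

So the output sequence is an infinite run. It converges, and the $w$-component of its limit must be $w^*$. The residual test in (a) gives $H(p^*)=0$, and (13) gives the rate. $\square$

**Remark 4.** Theorem 4 gives no bound on the number of abandoned runs. The shifts $\omega$ act as a local multistart, and the proof needs them only for cluster points in the nowhere dense set $S\setminus S_{\rm reg}$.

## 5. Examples

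### 5.1. Inverse Conic Linear Programs

Let $y^0$ be feasible for the problem $\min\{\langle c^0,y\rangle\mid Ay-b\in\mathcal K\}$. Assume that $\mathcal K$ is polyhedral or that Slater's condition holds. We seek a sparse change $x$ of the cost vector that makes $y^0$ optimal:

$$
\min\ \frac\beta2\|x\|^2+\|x\|_1\quad\text{s.t.}\quad 0\in c^0+x+A^T\mathcal N_{\mathcal K}(Ay^0-b). \tag{15}
$$

This is (1) with $w=x$ and with $A$ and $G=Ay^0-b$ constant. The case $\beta=0$, $\mathcal K=\mathbb R^m_+$ is the inverse linear program of [1]. Since $\mathcal JG=0$, the matrix $\mathcal J_w(F,G)$ never has full row rank here.

**Proposition 2.** *Suppose that $\beta>0$, or that $\beta=0$ and $\mathcal K$ is polyhedral. Then the solution set of (15) is a growth set.*

**Proof.** The set $\mathcal F$ consists of those $x$ for which $y^0$ is optimal with cost $c^0+x$. It is nonempty, closed and convex, so the solution set is nonempty and closed. The growth inequality in Proposition 1(ii) follows from strong convexity if $\beta>0$, and from Hoffman's bound in the other case. With $\xi=z-\Pi z$, inequality (5) gives

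$$
\operatorname{dist}(x,\mathcal F)\le\|F(x,\xi)\|+\|A\|\operatorname{dist}\big(\xi,\mathcal N_{\mathcal K}(G)\big)\le C\|H(x,z)\|
$$

on bounded sets. $\square$

For a degenerate instance, take $\mathcal K=S^3_+$, $\beta=1$, $b=0$, $y^0=0$, $c^0=(1,0,0)$ and

$$
Ay=\begin{pmatrix}y_1&0&y_3\\0&y_1&0\\y_3&0&y_2\end{pmatrix}.
$$

The solution is $x^*=0$, and $-\Xi(x^*)=\{X\succeq0\mid X_{11}+X_{22}=1,\ X_{13}=X_{33}=0\}$. This set is a disc, and none of its elements is strictly complementary. Theorems 2–4 apply nonetheless.

### 5.2. Cubic Growth Is Not Sufficient

In Definition 2, "every $c>0$" cannot be replaced by "some $c>0$". To show this, call a *method* any deterministic rule that chooses each query point from the values and the first two derivatives of the data at its earlier query points. Its starting point and parameters are part of the method. The proof uses a resisting oracle in the sense of [29].

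**Theorem 5.** *For every sequence of methods $\mathcal A_1,\mathcal A_2,\dots$, there is an instance of (P) with $n=m=1$ and $\mathcal K=\mathbb R_+$ that satisfies Remark 1 and has the following properties.*

*(i) It has a unique global solution $w^*$, at which strict complementarity and both rank conditions of [1] hold.*

*(ii) Inequality (4) holds near $\pi(w^*)$ with $S=\{w^*\}$ and some $c>0$.*

*(iii) For all $j,k\ge1$, the $k$th query point of $\mathcal A_j$ is at distance at least $8^{-2^jk}$ from $w^*$.*

**Proof.** Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $[-\frac12,\frac12]$ and equal to $1$ outside $(-1,1)$. Put $\delta_i=8^{-i}$, $t_0=0$ and $t_i=t_{i-1}\pm3\delta_i$, with signs to be chosen. Each interval $I_i=[t_i-\delta_i,t_i+\delta_i]$ with $i\ge1$ lies in the middle half of $I_{i-1}$. Let $y^*$ be the common point of these intervals, and define

$$
\psi(y)=\sum_{i\ge0}\delta_i^3\,\chi\Big(\frac{y-t_i}{\delta_i}\Big)+\max\{|y|-1,0\}^3 .
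$$

The series converges in $C^2$. The third derivatives of its terms are uniformly bounded, and at each point at most one of them is nonzero. Hence $\psi\in C^{2,1}$. The function $\psi$ vanishes only at $y^*$. For $y\in I_i\setminus I_{i+1}$ we have $\psi(y)\ge\delta_{i+1}^3\ge(|y-y^*|/16)^3$.

Take $f=x^2+\psi(y)$, $\phi=x$ and $g(x,y,v)=v+2$. Then $w^*=(0,y^*)$, $G(w^*)>0$, $\Xi(w^*)=\{0\}$, $A=1$ and $\mathcal J_w(F,G)=I$. This proves (i) and (ii) for any choice of signs.

Serve the $k$th query of $\mathcal A_j$ at time $i=2^{j-1}(2k-1)$. Every time $i\ge1$ is used exactly once. If the query is $(x,y)$, choose $t_i$ on the side of $t_{i-1}$ opposite to $y$, taking either side if $y=t_{i-1}$. Then $\operatorname{dist}(y,I_i)\ge2\delta_i$.

All terms with index at least $i$ are constant near $y$, whatever the later signs are. So the answer to the query is already determined. Finally, $|y-y^*|\ge8^{-i}\ge8^{-2^jk}$. $\square$

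The sequence of methods may contain a given algorithm with all rational parameters and starting points. If the algorithm queries its iterates and makes boundedly many queries per iteration, then none of these choices converges superlinearly to $w^*$. By contrast, when $\{w^*\}$ is a growth set, Theorem 3 gives an open set of starting points from which (9) converges quadratically.

## 6. Conclusions

For problem (1) with $C^{2,1}$ data and an objective bounded below, growth faster than cubic in the original variables is enough for a quadratic rate. No strict complementarity or rank condition is needed for the rate, and both the solutions and their multipliers may form continua. Cubic growth is not enough for any deterministic method with boundedly many evaluations per iteration.

The results are asymptotic and concern Algorithm 1, not the iteration of [1]. The system (7) has quadratic size for $\ell\le1$, which covers the setting of [1]. At the universal depth $2^r-1$ its size is doubly exponential in $r$, and we do not know whether a system of polynomial size always suffices.

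## References

1. Cheng, C.; Tang, L. A smoothing method for sparse programs by symmetric cone constrained generalized equations. *Mathematics* **2023**, *11*, 3719.
2. Rockafellar, R.T.; Wets, R.J.B. *Variational Analysis*; Springer: Berlin, Germany, 1998.
3. Wu, J.; Zhang, L.; Zhang, Y. A smoothing Newton method for mathematical programs governed by second-order cone constrained generalized equations. *J. Glob. Optim.* **2013**, *55*, 359–385.
4. Qi, L.; Sun, D.; Zhou, G. A new look at smoothing Newton methods for nonlinear complementarity problems and box constrained variational inequalities. *Math. Program.* **2000**, *87*, 1–35.
5. Izmailov, A.F.; Solodov, M.V. An active-set Newton method for mathematical programs with complementarity constraints. *SIAM J. Optim.* **2008**, *19*, 1003–1027.
6. Harder, F.; Mehlitz, P.; Wachsmuth, G. Reformulation of the M-stationarity conditions as a system of discontinuous equations and its solution by a semismooth Newton method. *SIAM J. Optim.* **2021**, *31*, 1459–1488.
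7. Nurkanović, A. Local convergence results for sequential quadratic programming with complementarity constraints. *arXiv* **2026**, arXiv:2604.18192.
8. Guo, L.; Lin, G.H.; Ye, J.J. Solving mathematical programs with equilibrium constraints. *J. Optim. Theory Appl.* **2015**, *166*, 234–256.
9. Feng, F.; Ding, C.; Li, X. A quadratically convergent semismooth Newton method for nonlinear semidefinite programming without generalized Jacobian regularity. *arXiv* **2024**, arXiv:2402.13814.
10. Bao, C.; Ding, C.; Feng, F.; Li, J. Stratification for nonlinear semidefinite programming. *arXiv* **2026**, arXiv:2601.08362.
11. Yan, T.; Fukushima, M. Smoothing method for mathematical programs with symmetric cone complementarity constraints. *Optimization* **2011**, *60*, 113–128.
12. Santos, D.O.; Costa, C.M.; Krulikovski, E.H.M.; Geremia, M. Augmented Lagrangian methods for nonlinear semidefinite programming with complementarity constraints. *arXiv* **2026**, arXiv:2606.08424.
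13. Liang, Y.C.; Zhu, C.Y.; Zhang, S.J.; Lin, G.H.; Zhu, X. Augmented Lagrangian method for mathematical programs with second-order cone complementarity constraints. *arXiv* **2026**, arXiv:2606.16820.
14. Leykin, A.; Verschelde, J.; Zhao, A. Newton's method with deflation for isolated singularities of polynomial systems. *Theor. Comput. Sci.* **2006**, *359*, 111–122.
15. Hauenstein, J.D.; Wampler, C.W. Isosingular sets and deflation. *Found. Comput. Math.* **2013**, *13*, 371–403.
16. Zeng, Z. A Newton's iteration converges quadratically to nonisolated solutions too. *arXiv* **2021**, arXiv:2101.09180.
17. Rebjock, Q.; Boumal, N. Fast convergence to non-isolated minima: Four equivalent conditions for $C^2$ functions. *arXiv* **2023**, arXiv:2303.00096.
18. Fukushima, M.; Pang, J.S. Convergence of a smoothing continuation method for mathematical programs with complementarity constraints. In *Ill-Posed Variational Problems and Regularization Techniques*; Springer: Berlin, Germany, 1999; pp. 99–110.
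19. Scholtes, S. Convergence properties of a regularization scheme for mathematical programs with complementarity constraints. *SIAM J. Optim.* **2001**, *11*, 918–936.
20. Moré, J.J.; Sorensen, D.C. Computing a trust region step. *SIAM J. Sci. Stat. Comput.* **1983**, *4*, 553–572.
21. Faraut, J.; Korányi, A. *Analysis on Symmetric Cones*; Clarendon Press: Oxford, UK, 1994.
22. Ding, C.; Sun, D.; Ye, J.J. First order optimality conditions for mathematical programs with semidefinite cone complementarity constraints. *Math. Program.* **2014**, *147*, 539–579.
23. Benko, M.; Gfrerer, H.; Ye, J.J.; Zhang, J.; Zhou, J. Second-order optimality conditions for general nonconvex optimization problems and variational analysis of disjunctive systems. *SIAM J. Optim.* **2023**, *33*, 2625–2653.
24. Lourenço, B.F. Amenable cones: Error bounds without constraint qualifications. *Math. Program.* **2021**, *186*, 1–48.
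25. Sturm, J.F. Error bounds for linear matrix inequalities. *SIAM J. Optim.* **2000**, *10*, 1228–1248.
26. Bauschke, H.H.; Borwein, J.M.; Li, W. Strong conical hull intersection property, bounded linear regularity, Jameson's property (G), and error bounds in convex optimization. *Math. Program.* **1999**, *86*, 135–160.
27. Yamashita, N.; Fukushima, M. On the rate of convergence of the Levenberg–Marquardt method. *Comput. Suppl.* **2001**, *15*, 239–249.
28. van den Dries, L. *Tame Topology and O-minimal Structures*; Cambridge University Press: Cambridge, UK, 1998.
29. Nemirovsky, A.S.; Yudin, D.B. *Problem Complexity and Method Efficiency in Optimization*; Wiley: New York, NY, USA, 1983.
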